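# Maximum Likelihood for Latent Supervised Learning in Growing Dimension

Claude

*Autonomous unpublished manuscript*

In latent supervised learning, a linear classifier is trained on a Gaussian surrogate whose unknown mean and variance change across an unknown hyperplane. This article determines the behavior of the maximum likelihood hyperplane when the dimension $d$ and the ratio $n/d$ both diverge, at arbitrary speeds. The covariates are Gaussian or a Gaussian scale mixture such as a multivariate $t$. The two surrogate distributions are fixed, and each fitted group must contain a fixed fraction of the sample. The misclassification probability is asymptotic to a constant times $d/n$, and the likelihood ratio statistic to a constant times $d$. For an equivariant choice of maximizer, contrasts of the estimated direction are asymptotically normal at the rate $n/\sqrt d$, with no smoothing. A variational formula gives all the constants. If the Jeffreys divergence $J$ between the surrogate distributions then tends to zero, the error becomes $\sqrt{27/2}\,d/(Jn)$ and the likelihood ratio statistic becomes $\sqrt{27/2}\,d$.

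KEY WORDS: Asymptotic normality; Change-plane model; Nonregular estimation; Parisi formula; Wilks phenomenon.

## 1. INTRODUCTION

Wei and Kosorok (2013) proposed learning a binary classifier from a continuous surrogate of the class label. They approximated the maximum likelihood estimator (MLE) of the separating hyperplane on a sieve and studied consistency. They left open the rate of convergence and the limit law, and named high dimension as a main difficulty. These questions decide how many surrogate labels a classifier needs, and whether one can test that a covariate belongs in it.

In fixed dimension, change-plane estimators converge to the optimizer of a compound jump process, which is not normal. In growing dimension, bounds on the order of the error are available. The likelihood is a discontinuous function of $d$ parameters, so neither a quadratic expansion nor a convexity argument applies to it.

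This article gives the limit theory of the MLE for Gaussian scale-mixture covariates throughout the range $d\to\infty$, $n/d\to\infty$. The surrogate distributions are fixed and unknown, and they may differ in variance alone. The results are the exact leading term of the classification error, a normal limit for contrasts with a computable standard error, and a law of large numbers for the likelihood ratio. For weak surrogates, the last of these replaces Wilks's value of one per parameter by $\sqrt{27/2}\approx3.67$.

The proof maximizes the likelihood over the direction of the estimation error, which leaves a function of its length and of the intercept. The limit of this function is the ground state of a spin glass. The central step shows that the limit has a unique maximizer, without solving the spin glass.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 introduces the estimator and the limiting criterion. The main theorem is in Section 5, and the explicit constants are in Section 6. Section 7 is a discussion. Supporting lemmas are proved in the Appendix.

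## 2. THE MODEL

The observations $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$X=m+\Sigma^{1/2}X'/W.$$
Here $X'\sim N(0,I_d)$, the scalar $W>0$ is independent of $X'$, and $\Sigma$ is positive definite. Halfspaces are written $B=\{x:\omega^T(x-m)\ge\gamma\}$ with $\omega^T\Sigma\omega=1$, and $P(B)$ means $P(X\in B)$. For a true halfspace $B_0$ with parameters $(\omega_0,\gamma_0)$,
$$Y\mid X,W\ \sim\ \begin{cases}P_1=N(\mu_1,\sigma_1^2),&X\in B_0,\\ P_2=N(\mu_2,\sigma_2^2),&X\notin B_0.\end{cases}\tag{1}$$
The vector $\theta_0=(\mu_1,\mu_2,\sigma_1^2,\sigma_2^2)$ is unknown, as are $m$, $\Sigma$ and the law of $W$.

## 3. RELATED WORK

For fixed $d$, Kang et al. (2022) derived the rate $n$ and a nonnormal limit for least squares in change-plane regression. Lee et al. (2021) treated a shrinking jump. Normal limits have been obtained by smoothing the criterion, at the price of a slower rate (Seo and Linton 2007; Mukherjee et al. 2020; Ohnishi and Li 2026).

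For growing $d$, Mukherjee, Banerjee, and Ritov (2021) obtained the order $(d/n)\log(n/d)$ for Huber estimators under general covariates. Balcan and Long (2013) obtained the order $d/n$ for noiseless labels and log-concave covariates. Exact results with $n$ proportional to $d$ include the Bayes risk (Barbier et al. 2019) and the rescaled Wilks theorem for the concave logistic likelihood (Sur, Chen, and Candès 2019). None of these identifies the limit of the change-plane MLE.

The spin glass used below is a spherical perceptron (Gardner and Derrida 1988). Its predicted Parisi formula is stated by Montanari and Zhou (2024). OpenAI (2026) proved a variational formula for a single bounded continuous potential; see also Chen and Mourrat (2026) and the references there. The present problem needs random potentials, so Lemma 5 proves that version. Its proof uses the contact-point method of Mourrat (2021) and the cavity scheme of Aizenman, Sims, and Starr (2003), and the formula itself is not claimed as a contribution. The contributions are the reduction of the MLE to such a model, the uniqueness argument, and the resulting limit theory.

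## 4. METHODOLOGY

### 4.1 The Likelihood

Let $L_n(B,\theta)$ be the log-likelihood of (1), and put $L_n(B)=\max_\theta L_n(B,\theta)$. The maximum is attained at the within-group means and variances. Call $B$ *admissible* if each side contains at least $\kappa n$ observations. The estimator is any admissible $\hat B$, with parameters $(\hat\omega,\hat\gamma)$, such that
$$L_n(\hat B)\ge\max_{B\text{ admissible}}L_n(B)-o_P(d).\tag{2}$$
The likelihood does not name the two sides, so the orientation is fixed by $\hat\omega^T\Sigma\omega_0\ge0$.

Many hyperplanes induce the same partition of the sample. The estimator is called *equivariant* if the choice of hyperplane commutes with invertible affine maps of the covariates. One example is the hyperplane that separates the best partition with the largest margin in the sample Mahalanobis metric.

### 4.2 The Limiting Criterion

Throughout, $g$ is an independent standard normal variable with density $\phi$ and distribution function $\Phi$. Let $\xi=\log(dP_1/dP_2)(Y)$, and let $E_j$ denote expectation under $Y\sim P_j$. Put $f_0=E\phi(\gamma_0W)$, and let $W_*$ have the law $f_0^{-1}\phi(\gamma_0w)P(W\in dw)$.

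Let $\mathcal D$ be the set of finitely supported laws on $[0,1)$. For $\zeta\in\mathcal D$ with atoms $q_0<\dots<q_k$, set $q_{k+1}=1$ and $m_l=\zeta([0,q_l))$. For a bounded function $\psi$, start from $\psi_{k+1}=\psi$ and define
$$\psi_{l-1}(z)=\frac1{m_l}\log E\exp\{m_l\psi_l(z+\sqrt{q_l-q_{l-1}}\,g)\},\qquad V(\psi,\zeta)=E\psi_0(\sqrt{q_0}\,g).\tag{3}$$
The entropy term of Crisanti and Sommers (1992) is
$$S(\zeta)=\frac12\int_0^1\Big\{\frac1{\Lambda(q)}-\frac1{1-q}\Big\}dq,\qquad\Lambda(q)=\int_q^1\zeta([0,s])\,ds.$$
Its integrand is nonnegative. For $\beta>0$, put
$$A_{\beta,\zeta}(t,\xi)=\beta^{-1}V(\beta\xi1\{t+\cdot\ge0\},\zeta),$$
$$I_A(c)=\int_{-\infty}^cE_2A(t,\xi)\,dt+\int_c^\infty E_1\{A(t,\xi)-\xi\}\,dt.$$
For $r>0$ and $b\in\mathbb R$, the limiting criterion is $F=\lim_{\beta\to\infty}F_\beta$, where
$$F_\beta(r,b)=\inf_{\zeta\in\mathcal D}\big\{S(\zeta)/\beta+r\,EI_{A_{\beta,\zeta}}(bW_*/r)\big\}.\tag{4}$$
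Lemma 3 shows that the limit exists and is finite.

## 5. RATE AND WEAK CONVERGENCE

Four conditions are used.

- (A1) $\theta_0$ and $\gamma_0$ are fixed, and $P_1\ne P_2$.
- (A2) The law of $W$ is fixed, and $EW^2<\infty$.
- (A3) $d\to\infty$ and $n/d\to\infty$.
- (A4) $\kappa$ is fixed, with $0<\kappa<\min\{P(B_0),1-P(B_0)\}$.

Condition (A2) covers the Gaussian law and every multivariate $t$ law, including the Cauchy. The quantities $m$, $\Sigma$ and $\omega_0$ may vary freely with $n$.

**Theorem 1.** Under (A1)–(A4), $F$ is concave and has a unique maximizer $(r_*,b_*)\in(0,\infty)\times\mathbb R$, with $M=F(r_*,b_*)>0$. Put $\mathcal E=E|r_*g+b_*W_*|$. Every estimator satisfying (2) obeys, in probability,
$$\frac ndP(\hat B\triangle B_0)\to\mathcal E,\qquad\frac{2\{L_n(\hat B)-L_n(B_0)\}}d\to2M,\tag{5}$$
$$\frac{nf_0}d|\Sigma^{1/2}(\hat\omega-\omega_0)|\to r_*,\qquad\frac{nf_0}d(\hat\gamma-\gamma_0)\to-b_*.\tag{6}$$
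If the estimator is equivariant, then for any deterministic nonzero vectors $a=a_n$ with $a^T\omega_0=0$,
$$\frac{nf_0}{\sqrt d}\,\frac{a^T\hat\omega}{(a^T\Sigma^{-1}a)^{1/2}}\rightsquigarrow N(0,r_*^2).\tag{7}$$
If $\sigma_1=\sigma_2$, then $b_*=0$. In that case, and also when $W\equiv1$, the constants $r_*,b_*,M,\mathcal E$ depend only on $\theta_0$.

The proof uses local coordinates. By affine invariance, take $m=0$ and $\Sigma=I$. Put $N=d-1$ and $Z=\omega_0^TX'-\gamma_0W$. Let $G\in\mathbb R^N$ be the component of $X'$ orthogonal to $\omega_0$. It is standard Gaussian and independent of $(Z,W,Y)$. A halfspace with $\omega^T\omega_0>0$ has the form
$$B(v,h)=\{Z+v^TG+hW\ge0\},\qquad(\omega,\gamma)=\frac{(\omega_0+v,\ \gamma_0-h)}{\sqrt{1+|v|^2}}.$$
Conditioning on $(G,W)$ and expanding $\Phi$ gives
$$P\{B(v,h)\triangle B_0\}=f_0E\big||v|g+hW_*\big|+O(|v|^2+h^2).\tag{8}$$
Let $D_i(v,h)=1\{X_i\in B(v,h)\}-1\{Z_i\ge0\}$ and $\ell(v,h)=\sum_i\xi_iD_i(v,h)$. With $\tau_n=N/(nf_0)$, define
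$$\hat F_n(r,b)=N^{-1}\max_{|u|=1}\ell(\tau_nru,\tau_nb).$$

*Proof of Theorem 1.* The argument establishes, in turn, existence and uniqueness of the maximizer, consistency, the rate, and the limits.

*Step 1: Concavity and existence.* Since $dP_1=e^\xi dP_2$,
$$I_A'(c)=E_1\xi-E_2\{(e^\xi-1)A(c,\xi)\}\quad\text{for almost every }c.\tag{9}$$
By Lemma 2(a), $(e^\xi-1)A(c,\xi)$ is nondecreasing in $c$. Hence $I_A$ is concave, and so is the perspective function $(r,b)\mapsto rEI_A(bW_*/r)$. Infima and limits preserve concavity, so $F$ is concave and continuous.

Lemma 2(c) gives $F(r,0)\ge\inf_{x>0}\{1/(4x)+rK_0(x)\}$, where $K_0$ is bounded below and tends to infinity. This is positive for small $r$. By Lemmas 3 and 4, $F\le0$ when $r+|b|$ is large, and $\limsup_{r\downarrow0}F\le0$ uniformly for bounded $b$. The maximum $M$ is therefore positive and attained.

*Step 2: Uniqueness.* Suppose $(r_1,b_1)\ne(r_2,b_2)$ are maximizers. Their midpoint is then one too. Choose $\beta_j\to\infty$ and $\zeta_j$ within $1/j$ of the infimum in (4) at the midpoint. By Lemma 2(c), both $\beta_j\Lambda_{\zeta_j}(0)$ and $S(\zeta_j)/\beta_j$ stay bounded. By Lemma 2(a) and Helly's theorem, along a subsequence,
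$$S(\zeta_j)/\beta_j\to s,\qquad A_{\beta_j,\zeta_j}\to A\quad\text{pointwise}.$$
The limit inherits Lemma 2(a) and (b).

For $\lambda>0$, let $A_\lambda(t,\xi)=\lambda A(t,\xi/\lambda)$ and $i_\lambda(c)=EI_{A_\lambda}(cW_*)$. Use $\zeta_j$ as a trial law in $F_{\beta_j/\lambda}$. Dominated convergence gives
$$F(r,b)\le\lambda s+r\,i_\lambda(b/r)\qquad\text{for all }r,b,\lambda,\tag{10}$$
with equality at the midpoint when $\lambda=1$.

The function $i_1$ is strictly concave. To see this, fix $c<c'$. Since $A(t,\xi)=\xi\Phi(t)+O(|\xi|^{4/3})$, the nonnegative quantity $(e^\xi-1)\{A(c',\xi)-A(c,\xi)\}$ is positive for all small $\xi\ne0$. Such values have positive probability, because two distinct normal densities cross. Thus (9) is strictly decreasing.

At $\lambda=1$, the right side of (10) is concave in $(r,b)$. It is at least $M$ at both endpoints and equals $M$ at the midpoint, so it equals $M$ at all three. Strict concavity of $i_1$ forces $b_1/r_1=b_2/r_2=:c$. Then $r_1\ne r_2$, which gives $i_1(c)=0$ and $s=M$.

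For each $t$, the convex function $A(t,\cdot)$ has at most countably many kinks. The variable $\xi$ is a nonconstant polynomial in $Y$, so it has no atoms. Hence $\lambda\mapsto i_\lambda(c)$ is differentiable at $1$, with derivative $i'$, say. Differentiation under the integral is allowed because $A_\lambda$ is convex in $\lambda$ and the integrals converge absolutely at $\lambda=1/2,1,2$.

By (10), each function $\lambda\mapsto\lambda M+r_ji_\lambda(c)$, $j=1,2$, is minimized at $\lambda=1$. Therefore
$$M+r_1i'=M+r_2i'=0.$$
This gives $M=0$, a contradiction.

If $\sigma_1=\sigma_2$, the law of $\xi$ under $P_1$ is that of $-\xi$ under $P_2$. Also $A_{\beta,\zeta}(-t,-\xi)=A_{\beta,\zeta}(t,\xi)-\xi$. Thus $F$ is even in $b$, and $b_*=0$. The function $F(\cdot,0)$ does not involve $W_*$.

*Step 3: Consistency.* Halfspaces have Vapnik–Chervonenkis dimension $d+1$. Hence the empirical means of $Y^j1\{X\in B\}$, $j=0,1,2$, are within $O_P(\sqrt{d/n})$ of their expectations, uniformly in $B$. Over admissible $B$, it follows that $L_n(B)/n$ is uniformly within $o_P(1)$ of a constant plus
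$$-\tfrac12P(B)\log\operatorname{var}(Y\mid X\in B)-\tfrac12P(B^c)\log\operatorname{var}(Y\mid X\notin B).$$
This is a fixed continuous function of $P(B\cap B_0)$ and $P(B\setminus B_0)$. By the information inequality, it is maximal only when $B$ agrees with $B_0$ or $B_0^c$. By (A4), $B_0$ is admissible with probability tending to one.

Next, $P(B\triangle B_0)$ is a fixed continuous function of $(\omega^T\omega_0,\gamma)\in[-1,1]\times[-\infty,\infty]$. It equals zero only at $(1,\gamma_0)$ and one only at $(-1,-\gamma_0)$. Consequently $\hat B=B(\hat v,\hat h)$ with $|\hat v|+|\hat h|=o_P(1)$, and the fitted $\hat\theta$ tends to $\theta_0$.

*Step 4: The rate.* Write $\ell_\theta(v,h)=L_n(B(v,h),\theta)-L_n(B_0,\theta)$. For $\theta$ near $\theta_0$,
$$|\ell_\theta-\ell|\le C|\theta-\theta_0|\sum_i(1+Y_i^2)|D_i|.\tag{11}$$
By (2), $(\hat v,\hat h)$ maximizes $\ell_{\hat\theta}$ over admissible halfspaces up to $o_P(d)$. In particular, $\ell_{\hat\theta}(\hat v,\hat h)\ge-o_P(d)$. Lemma 4(a) and (11) now give $|\hat v|+|\hat h|=O_P(\tau_n)$.

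*Step 5: The limits.* Fix $L$. With probability tending to one, all halfspaces with $|v|+|h|\le L\tau_n$ are admissible. On this set the sum in (11) is uniformly $O_P(N)$, by Lemma 1(a) and (8). So $(|\hat v|,\hat h)/\tau_n$ maximizes $\hat F_n$ up to $o_P(1)$ on each bounded set that contains it. Lemma 4(b) and $M>0$ keep its first coordinate away from zero. Lemma 3 and Step 2 then give
$$(|\hat v|,\hat h)/\tau_n\to(r_*,b_*).$$
This proves (6), and with (8) it proves the first limit in (5).

Let $\tilde\theta$ maximize $L_n(B_0,\cdot)$. Then
$$\max_{\text{admissible}}\ell_{\tilde\theta}-o_P(d)\le L_n(\hat B)-L_n(B_0)\le\ell_{\hat\theta}(\hat v,\hat h).$$
By (11) and Lemma 3, the left side is at least $NM-o_P(N)$ and the right side is at most $NM+o_P(N)$. This proves the second limit in (5).

Finally, rotations fixing $\omega_0$ preserve the law of the data. For an equivariant estimator, $\hat v/|\hat v|$ is therefore uniform on the unit sphere of $\mathbb R^N$. Any coordinate of this vector, multiplied by $\sqrt N$, tends to $N(0,1)$. This gives (7). □

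A standard error can be found without evaluating (4).

**Corollary 1.** Assume (A1)–(A4). Let $\hat\omega,\hat\omega_1,\hat\omega_2$ be equivariant MLEs from the full sample and from its two halves. Suppose $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ tends in probability, in operator norm, to a fixed positive multiple of $I$. Scale the three estimates to unit $\hat\Sigma$-length, with $\hat\omega_1^T\hat\Sigma\hat\omega_2\ge0$. If $a\neq0$ and $a^T\omega_0=0$, then
$$\frac{\sqrt{8d}\;a^T\hat\omega}{(a^T\hat\Sigma^{-1}a)^{1/2}\,|\hat\Sigma^{1/2}(\hat\omega_1-\hat\omega_2)|}\rightsquigarrow N(0,1).$$

*Proof.* The statistic does not depend on the scale of $\hat\Sigma$. Replacing $\hat\Sigma$ by $\Sigma$ then changes lengths and small angles by a factor $1+o_P(1)$. The half-sample errors have lengths $2\tau_nr_*\{1+o_P(1)\}$ and independent uniform directions. Their distance is thus $\sqrt8\,\tau_nr_*\{1+o_P(1)\}$. Apply (7). □

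For Gaussian covariates, the sample covariance matrix can serve as $\hat\Sigma$. Taking $a$ to be a coordinate vector tests whether that covariate enters the classifier.

## 6. WEAK SURROGATES

Let $J=E_1\xi-E_2\xi$ be the Jeffreys divergence. For equal variances, $J=(\mu_1-\mu_2)^2/\sigma_1^2$. The following limit is taken after the one in Theorem 1.

**Theorem 2.** Fix $\gamma_0$ and a law of $W$ satisfying (A2). If $\theta_0$ varies so that $J\downarrow0$, then
$$2M\to\sqrt{27/2},\qquad J\mathcal E\to\sqrt{27/2},\qquad J^2r_*^2\to27\pi/4,\qquad Jb_*\to0.$$

The minimizer in the proof has the form familiar from spherical models with full replica symmetry breaking (Fyodorov and Sommers 2007; Chen and Sen 2017).

*Proof of Theorem 2.* Standardize $Y$ so that $P_2=N(0,1)$. Then $\mu_1$ and $\sigma_1-1$ are $O(\sqrt J)$, so $|\xi|\le C\sqrt J(1+Y^2)$. Take $\beta=J^{-1/4}$. Expanding $E_2e^\xi=1$ and $J=E_2\{\xi(e^\xi-1)\}$ gives
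$$E_1\xi\sim J/2,\qquad E_2\xi\sim-J/2,\qquad E_j(\xi^2e^{\pm\beta|\xi|})\sim J.$$

Fix $(r,b)$ and put $a=r\sqrt{2/\pi}$. By Lemma 3, $F-F_\beta\to0$ at $(r/J,b/J)$. For standard normals $g,g'$ with correlation $q$,
$$\int P(g'<-t\le g)\,dt=E(g-g')_+=\sqrt{(1-q)/\pi}.$$
Lemma 2(d) therefore yields
$$F(r/J,b/J)=-\tfrac12E|rg+bW_*|+\{1+o(1)\}\inf_\zeta\mathcal C_\beta(\zeta)+o(1),$$
where
$$\mathcal C_\beta(\zeta)=\frac{S(\zeta)}\beta+\frac{a\beta}2\int\sqrt{\frac{1-q}2}\,\zeta(dq).$$
Put $\chi=\beta\Lambda$ and $p(q)=\frac12(2-2q)^{-1/2}$. Integration by parts gives
$$2\mathcal C_\beta=\int_0^1\Big\{\frac1\chi-\frac1{\beta(1-q)}\Big\}dq+a\Big\{p(0)\chi(0)+\int_0^1p'\chi\,dq\Big\}.\tag{12}$$
Let $\chi_*(q)=\{ap'(q\vee\frac23)\}^{-1/2}$. This function is concave and nonincreasing. Note that $p(\frac23)=\frac23p'(\frac23)$.

For a lower bound on (12), discard $(1-\epsilon,1)$, where the integrands are nonnegative. On the rest, use $1/\chi\ge2/\chi_*-\chi/\chi_*^2$. This gives
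$$2\mathcal C_\beta\ge2\int_0^{1-\epsilon}\frac{dq}{\chi_*}-\frac{\log(1/\epsilon)}\beta+a\Big[p(0)\chi(0)+\int_0^{2/3}\{p'-p'(\tfrac23)\}\chi\,dq\Big].$$
Since $p'$ increases and $\chi\le\chi(0)$, the bracket is at least $\chi(0)\{p(\frac23)-\frac23p'(\frac23)\}=0$.

For an upper bound, take a positive, concave, nonincreasing, piecewise linear $\tilde\chi$ between $\chi_*$ and $\chi_*+\beta^{-2}$. Then $\chi=\min\{\tilde\chi,\beta(1-q)\}$ equals $\beta\Lambda$ for some $\zeta\in\mathcal D$. The first integral in (12) is at most $\int1/\chi_*$. Since $\chi\le\chi_*+\min\{\beta^{-2},\beta(1-q)\}$, the remaining term is at most $\int1/\chi_*+O(\beta^{-1/2})$. Hence
$$\inf_\zeta\mathcal C_\beta\to\int_0^1\frac{dq}{\chi_*}=\frac{3\sqrt a}{\sqrt2}\Big(\frac23\Big)^{1/4}=\Big(\frac{27}2\Big)^{1/4}\sqrt a.$$

Thus $F(r/J,b/J)\to(27/2)^{1/4}\sqrt a-\frac12E|rg+bW_*|$. The expectation is at least $a$, with equality only at $b=0$. The limit is therefore uniquely maximized at $b=0$, $a=\sqrt{27/2}$, with value $\frac12\sqrt{27/2}$. Since the functions are concave, their maxima and maximizers converge as well. □

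## 7. DISCUSSION

For the covariates considered here, growing dimension makes inference on a change-plane simpler. The length of the estimation error becomes deterministic to first order, and contrasts become normal. The likelihood ratio still behaves irregularly. For every sufficiently weak fixed surrogate, Theorems 1 and 2 show that a region calibrated by $\chi^2_d$ has coverage tending to zero.

The results apply to any sieve or numerical search that achieves (2). They do not show that the particular sieve of Wei and Kosorok does so, or that (2) can be achieved in polynomial time. They also do not assert that the MLE is efficient. Nonelliptical covariates, and the fluctuations of the likelihood ratio statistic around $2Md$, are not treated.

## APPENDIX

### A.1 Results Used

*Contraction.* Let $(\varphi_i,U_i)$ be independent pairs, where $\varphi_i$ is $L_i$-Lipschitz and $\varphi_i(0)=0$. Symmetrization and contraction (Ledoux and Talagrand 1991, theorem 4.12) give
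$$E\sup_{|w|\le\rho}\Big|\sum_i\{\varphi_i(U_i^Tw)-E\varphi_i(U_i^Tw)\}\Big|\le4\rho\Big(\sum_iEL_i^2|U_i|^2\Big)^{1/2}.\tag{A.1}$$

The next two facts are from Panchenko (2013, chaps. 2–4).

**(P1) Cascades.** Given $0=m_0<\dots<m_{k+1}=1$, there are random probability weights $(\mathsf p_\alpha)$ on the leaves $\mathbb N^k$ of a tree with the following properties. Attach independent variables to the nonroot vertices, identically distributed within levels. Let $\Xi_\alpha$ be a fixed function of those on the path to $\alpha$.

- The mean of $\log\sum_\alpha\mathsf p_\alpha e^{\Xi_\alpha}$ is obtained by applying $m_l^{-1}\log E\exp(m_l\,\cdot)$ at levels $l=k,\dots,1$, provided the result is finite.
- Its variance is bounded in terms of the $m_l$ alone.
- Two draws from the weights proportional to $\mathsf p_\alpha e^{\Xi_\alpha}$ have a last common ancestor of depth $\alpha\wedge\alpha'=l$ with overall probability $m_{l+1}-m_l$.

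The *cascade array* of $\zeta$ is $(q_{\alpha^i\wedge\alpha^j})_{i\ne j}$, for independent draws $\alpha^i$ from $(\mathsf p_\alpha)$.

**(P2) Ghirlanda–Guerra identities.** Let $(R_{ij})$ be a limit in law of the arrays of inner products, or overlaps, of independent draws from random measures on unit spheres. Suppose that for all $j,p\ge1$ and every bounded continuous function $f$ of the overlaps of the first $j$ draws,
$$jE(fR_{1,j+1}^p)=Ef\,ER_{12}^p+\sum_{i=2}^jE(fR_{1i}^p).$$
Then $R_{12}\ge0$, and the law of $R_{12}$ determines the law of the array. Every law on $[0,1]$ arises this way, the correspondence is weakly continuous, and finitely supported laws give the cascade arrays.

### A.2 Proofs

Lemmas 1–4 assume (A1)–(A3).

**Lemma 1.** Let $a_i=a(Z_i,Y_i)$ with $E(a_i^2\mid Z_i)\le K$. For $\rho>0$ and $T\ge1$, with suprema over $|v|+|h|\le\rho$:

(a) $E\sup|\sum_i(a_iD_i-Ea_iD_i)|\le C\{(n\rho)^{4/5}d^{1/5}+(n\rho d)^{1/2}\}$.

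(b) $E\sup\sum_i|a_iD_i|1\{|Z_i|>T\rho\text{ or }W_i>T\}\le C\{n\rho/T+(n\rho d/T)^{1/2}\}$.

Here $C$ depends only on $K$ and $EW^2$.

*Proof of Lemma 1.* Put $s_i=-\operatorname{sign}(Z_i)(v^TG_i+hW_i)$. Then $D_i=-\operatorname{sign}(Z_i)|D_i|$, and $|D_i|$ is a unit step in $s_i$ at $|Z_i|$. It suffices to treat $a_i|D_i|$ with $a_i\ge0$.

For $0<\eta\le1/2$, this step lies between the linear ramps that rise on $[(1-\eta)|Z_i|,|Z_i|]$ and on $[|Z_i|,(1+\eta)|Z_i|]$. Given $(G_i,W_i)$, the density of $Z_i$ is at most one. So the weighted ramps have means within $C\eta\rho$ of each other. By (A.1), the centered sum of either ramp over $\{|Z_i|>z_0\}$ has expected supremum at most $C\rho\eta^{-1}(nd/z_0)^{1/2}$.

For (a), take $z_0=\eta\rho$. The omitted observations contribute at most $Cn\eta\rho$. The total is $C\{n\eta\rho+(n\rho d)^{1/2}\eta^{-3/2}\}$. Choose $\eta=\min\{1/2,(d/(n\rho))^{1/5}\}$.

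For (b), take $\eta=1/2$ and $z_0=T\rho$. The upper ramp is at most $4s_i^2/Z_i^2$, whose weighted mean on $\{|Z_i|>z_0\}$ is at most $C\rho/T$. Finally, $P(|Z|\le T\rho,\,W>T)\le C\rho/T$. □

**Lemma 2.** Let $A=A_{\beta,\zeta}$ and $\chi_0=\beta\Lambda(0)\le\beta$.

(a) $A(t,\cdot)$ is convex and 1-Lipschitz. The function $\operatorname{sign}(\xi)A(t,\xi)$ is nondecreasing in $t$, with values in $[0,|\xi|]$.

(b) $|A-\xi1\{t\ge0\}|\le C(|\xi|+\chi_0\xi^2)/(1+t^2)$ and $|A-\xi\Phi(t)|\le(1+\chi_0)|\xi|^{4/3}$.

(c) $S(\zeta)/\beta\ge1/(4\chi_0)-1/(2\beta)$. For each $c$, $EI_A(cW_*)\ge K_c(\chi_0)$, where $K_c$ is bounded below and $K_c(x)\to\infty$ as $x\to\infty$.

(d) If $g,g'$ are standard normals with correlation $q$, then $A-\xi\Phi(t)$ lies between the two numbers
$$\tfrac12\beta\xi^2e^{\pm\beta|\xi|}\int P(g'<-t\le g)\,\zeta(dq).$$

*Proof of Lemma 2.* Each step of (3) is monotone, convex, and commutes with adding constants. This gives (a).

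Next, for all $y$, and all $y'$ with $\xi y'>0$,
$$\xi\Phi(t+y)-\frac{y^2}{2\chi_0}\le A(t,\xi)\le\xi\Phi(t+y')+\frac{\chi_0\xi^2}{2y'^2}.\tag{A.2}$$
To prove this, write $\delta_l=q_l-q_{l-1}$, so that $\sum_{l=1}^{k+1}m_l\delta_l=\Lambda(0)$. A Gaussian shift and Jensen's inequality give
$$\psi_{l-1}(z)\ge E\psi_l(z+y_l+\sqrt{\delta_l}\,g)-y_l^2/(2m_l\delta_l).$$
Taking $y_l=ym_l\delta_l/\Lambda(0)$ proves the lower bound. If $\psi$ is $L$-Lipschitz, so is every $\psi_l$, and Gaussian concentration gives $V(\psi,\zeta)\le E\psi(g)+\Lambda(0)L^2/2$. The upper bound follows by applying this to the ramp between the steps $\beta\xi1\{t+\cdot\ge0\}$ and $\beta\xi1\{t+y'+\cdot\ge0\}$.

For (b), use (a) and (A.2) with $y=0$ and with $|y'|=|t|/2$ or $|\xi|^{1/3}$.

For (c), put $x=1/\Lambda(0)$. Restricting the integral for $S$ to $[0,1-\Lambda(0)]$ gives $2S\ge x-1-\log x\ge x/2-1$. Define $K_c$ by replacing $A$ with the supremum over $y$ of the lower bound in (A.2). This supremum is at least $\xi\Phi(t)$ and increases to $\xi_+$ as $\chi_0\to\infty$. Since $E_2\xi_+>0$, monotone convergence gives $K_c\to\infty$.

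For (d), let $(z_\alpha)$ be centered Gaussian with covariance $q_{\alpha\wedge\alpha'}$. By (P1),
$$\beta A=E\log\{1+(e^{\beta\xi}-1)\Pi\},\qquad\Pi=\sum_\alpha\mathsf p_\alpha\Phi\Big(\frac{t+z_\alpha}{\sqrt{1-q_k}}\Big).$$
Here $E\Pi=\Phi(t)$, and $E\Pi(1-\Pi)$ is the integral in (d). The second derivative of $x\mapsto\log\{1+(e^x-1)\Pi\}$ lies between $\Pi(1-\Pi)e^{\pm|x|}$. Apply Taylor's theorem. □

**Lemma 3.** The limit $F$ exists, and $\hat F_n\to F$ in probability uniformly on compact subsets of $(0,\infty)\times\mathbb R$. For $\beta\ge2$,
$$0\le F(r,b)-F_\beta(r,b)\le C\beta^{-1}\log(\beta+r).$$
Here $C$ depends only on $\gamma_0$, the law of $W$, and upper bounds for $|b|/r$, $E_1\xi^2$ and $E_2\xi^2$.

*Proof of Lemma 3.* Fix $(r,b)$, $T\ge1$ and $\eta,\delta\in(0,1)$. Keep only the observations in the window
$$|Z_i|/\tau_n\le2T(r+|b|),\qquad W_i\le T.$$
By Lemma 1(b), this changes $\hat F_n$, uniformly near $(r,b)$, by a variable of mean at most $C(1+r)T^{-1/2}$.

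The retained triples $(Z_i/\tau_n,W_i,Y_i)$ form a binomial process with mean measure $\{1+o(1)\}N\nu_T$, the $o(1)$ being uniform. Here $\nu_T$ is the restriction to the window of $dz\,P(W_*\in dw)P_j(dy)$, with $j=1$ for $z\ge0$ and $j=2$ otherwise. They can be coupled to a Poisson process of intensity $N\nu_T$ so that the unmatched $|\xi_i|$ have expected total $o(N)$. Assume from now on that they are Poisson.

Put $t_i=(Z_i/\tau_n+bW_i)/r$ and
$$H^\pm(u)=\sum_i\xi_i\big[1\{t_i+G_i^Tu\pm\eta\operatorname{sign}\xi_i\ge0\}-1\{Z_i\ge0\}\big].$$
Define $H$ by replacing the first indicator with the ramp in $t_i+G_i^Tu$ that rises on $[-\eta,\eta]$. Then $H^-\le H\le H^+$. The retained part of $\ell(\tau_nr'u,\tau_nb')$ also lies between $H^-$ and $H^+$, for all $(r',b')$ in a neighborhood $\mathcal U$ of $(r,b)$ that does not depend on $n$.

Apart from a common term free of $u$, $\max H^+$ and $\max H^-$ are the same functional of the two Poisson processes $(t_i\pm\eta\operatorname{sign}\xi_i,\xi_i,G_i)$. For fixed $w$, the intensity is piecewise constant in $t$ with three breakpoints. The two shifted intensities therefore differ by at most $Cr\eta N$ in $|\xi|$-weighted total variation. Hence
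$$0\le E\max H^+-E\max H^-\le Cr\eta N.$$
The Poisson Poincaré inequality gives $\operatorname{var}(\max H)=O(N)$.

The Lipschitz constant of $H$ is at most $\eta^{-1}\sup_{|u|=1}\sum_i|\xi_iG_i^Tu|$. By (A.1), its mean is at most $C(1+r)TN/\eta$. A cap of radius $\delta$ has uniform measure at least $(\delta/3)^N$. Thus
$$0\le\frac{E\max H}N-\frac1{\beta N}E\log\int e^{\beta H}du\le\frac{\log(3/\delta)}\beta+\frac{C(1+r)T\delta}\eta.$$

Lemma 5 gives the limit of the term containing the integral. It is (4), with ramps in place of steps and the integral restricted to the window. Restoring the steps costs at most $Cr\eta$, because Lemma 2(a) gives $\int|A(t+\eta,\xi)-A(t-\eta,\xi)|dt\le2\eta|\xi|$. Removing the window costs at most $Cr\beta/T$, by Lemma 2(b) and $EW_*^2<\infty$. Both bounds are uniform in $\zeta$.

Letting $T\to\infty$ and $\eta\to0$ gives $F_\beta(r,b)\le\liminf E\hat F_n(r,b)$. Now take $K=\beta+r$, $T=K^4$, $\eta=K^{-2}$ and $\delta=K^{-8}$. The bounds above give
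$$\limsup_nE\sup_{\mathcal U}|\hat F_n-F_\beta(r,b)|\le C\beta^{-1}\log K.$$
So $E\hat F_n(r,b)$ and $F_\beta(r,b)$ have a common limit, which satisfies the stated inequality. The same display shows that $F$ is continuous. A finite cover gives uniform convergence on compact sets. □

**Lemma 4.** There are $c,c_0,C>0$ such that the following hold for every $\epsilon>0$.

(a) For some $L$ and all large $n$, with probability at least $1-\epsilon$,
$$\ell(v,h)\le-cn(|v|+|h|),\qquad\sum_i(1+Y_i^2)|D_i|\le Cn(|v|+|h|)$$
whenever $L\tau_n\le|v|+|h|\le c_0$.

(b) For each $L$ there is $\delta>0$ with $P(\sup_{0\le r\le\delta,\,|b|\le L}\hat F_n>\epsilon)\le\epsilon$ for all large $n$.

*Proof of Lemma 4.* Since $E_1\xi>0>E_2\xi$, equation (8) gives the inequalities in (a) for the expectations. Apply Lemma 1(a) and Markov's inequality on dyadic shells. The total failure probability is at most $C\sum_{j\ge0}(2^jL)^{-1/5}$, which is small for large $L$.

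For (b), use Lemma 1(b) to restrict to a fixed window as in Lemma 3. For $r\le\delta$,
$$|D_i(\tau_nru,\tau_nb)-D_i(0,\tau_nb)|\le1\{|Z_i/\tau_n+bW_i|\le\sqrt\delta\}+\sqrt\delta\,|G_i^Tu|.$$
Multiply by $|\xi_i|$, sum over the window, and take the supremum. The first term gives $C\sqrt\delta N+o_P(N)$, by the uniform law of large numbers for strips in the plane. The second has mean at most $C'\sqrt\delta N$, by (A.1), where $C'$ depends on the window. The same uniform law shows that the retained part of $\ell(0,\tau_nb)$ is within $o_P(N)$ of its nonpositive mean. □

### A.3 The Perceptron With Random Potentials

**Lemma 5.** Let $\nu$ be a finite measure on a measurably parametrized family of bounded continuous functions, with $\int\|\psi\|_\infty^2d\nu<\infty$. Let $(\psi^{(i)})$ be Poisson with intensity $N\nu$, and let $G_i\sim N(0,I_N)$ be independent. Put $H(u)=\sum_i\psi^{(i)}(G_i^Tu)$ and $\bar V(\zeta)=\int V(\psi,\zeta)\,\nu(d\psi)$. With $du$ the uniform law on the unit sphere,
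$$\frac1NE\log\int e^{H(u)}du\to\mathcal P:=\inf_{\zeta\in\mathcal D}\{S(\zeta)+\bar V(\zeta)\}.$$

*Proof of Lemma 5.* Write $\mathcal Z$ for a partition function, $\langle\cdot\rangle$ for its Gibbs average, and $R=u^Tu'$ for the overlap of two draws.

*Step 1: Two properties of $V$.* Suppose the overlap arrays of some Gibbs measures converge as in (P2), and let $\zeta'$ be the limiting law of $R$. Take finitely many bounded continuous $\psi^{(j)}$ and fresh Gaussian vectors $G_j$. The moments of $\langle\exp\sum_j\psi^{(j)}(G_j^Tu)\rangle$ are expectations of continuous functions of finitely many overlaps. Approximate the logarithm by polynomials and use (P1) and (P2). It follows that $V(\psi,\cdot)$ extends continuously to all laws on $[0,1]$, and
$$E\log\Big\langle\exp\sum_j\psi^{(j)}(G_j^Tu)\Big\rangle\to\sum_jV(\psi^{(j)},\zeta').\tag{A.3}$$
The limit is a sum because the recursion is additive over independent fields.

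Write $\zeta\preceq\zeta'$ if the quantile functions satisfy $\int_m^1q\le\int_m^1q'$ for all $m\in[0,1]$. Then
$$\zeta\preceq\zeta'\quad\Longrightarrow\quad V(\psi,\zeta')\le V(\psi,\zeta).\tag{A.4}$$
By approximation, it suffices to check this for smooth $\psi$ and for quantile functions that are constant on a common partition $(m_l)$. Differentiating (3) gives
$$\partial V/\partial q_l=-\tfrac12(m_{l+1}-m_l)E\psi_l'(z_l)^2.$$
Here $(z_l)$ is the Gaussian walk of (3), with step $l$ tilted by $\exp[m_l\{\psi_l(z_l)-\psi_{l-1}(z_{l-1})\}]$. The sequence $\psi_l'(z_l)$ is a martingale, so its second moments increase. Linear interpolation and summation by parts prove (A.4).

*Step 2: A perturbation.* Add $s\sum_{p\ge1}2^{-p}x_pg_p(u)$ to the exponent, where $s=N^{2/5}$ and $x_p\in[1,2]$. The $g_p$ are independent centered Gaussian fields with covariances $R^p$. This raises $E\log\mathcal Z$ by between $0$ and $Cs^2=o(N)$, and
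$$\partial_{x_p}E\log\mathcal Z=s^24^{-p}x_p(1-E\langle R^p\rangle).\tag{A.5}$$
In the models below, $\operatorname{var}(\log\mathcal Z)=O(N)$ for bounded parameters. This follows from (P1) and the Poisson and Gaussian Poincaré inequalities.

Let $\Delta_p\ge0$ be the central second difference of $E\log\mathcal Z$ in $x_p$, with step $y=N^{-1/10}$. Write $\mathcal Z_\pm$ for the two shifted partition functions. Put $\vartheta=s2^{-p}y$ and $a=E\log(\mathcal Z_+/\mathcal Z_-)/(2\vartheta)$. Jensen's inequality gives
$$\vartheta E\langle|g_p-a|\rangle\le E\log\frac{e^{-\vartheta a}\mathcal Z_++e^{\vartheta a}\mathcal Z_-}{\mathcal Z}\le\frac{\Delta_p}2+C\sqrt N.$$
If $\Delta_p=o(s^2y)$ for each $p$, then $E\langle|g_p-a|\rangle=o(s)$. Gaussian integration by parts then shows that every limiting array satisfies the identities in (P2).

*Step 3: The upper bound.* Fix $\zeta\in\mathcal D$ and $\epsilon>0$. Put $Q_l=\int_{m_l}^1q$ and $\Lambda_l=\Lambda(q_l)$. Choose $\delta>0$ so that
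$$\int_{m_l}^1q'\ge Q_l-\delta\ \text{ for }0\le l\le k\quad\Longrightarrow\quad\bar V(\zeta')<\bar V(\zeta)+\epsilon.\tag{A.6}$$
Such a $\delta$ exists by compactness and (A.4). Indeed, at $\delta=0$ the premise implies $\zeta\preceq\zeta'$, because $\int_m^1q'$ is concave in $m$ while $\int_m^1q$ is linear between the $m_l$.

Give pairs $(\alpha,u)$ the reference law $\mathsf p_\alpha\,du$. Run $H$ at intensity $tN\nu$, $t\in[0,1]$, and add the perturbation. Also add $\sqrt N\,y_\alpha^Tu$, where
$$y_\alpha=\sum_{l=0}^k\sqrt{h_l}\,z_{\alpha|l},\qquad h_l\ge0,$$
and the $z$'s are independent $N(0,I_N)$ vectors on the vertices of the tree. Write $\mathcal F(t,h,x)=E\log\mathcal Z$. First,
$$\mathcal F(0,h,0)\le NS(\zeta)+\frac N2\sum_lh_l(1-Q_l)+C\Big(\log N+\sum_lh_l\Big).\tag{A.7}$$

This is a standard spherical computation (compare Talagrand 2006). For $b\ge1$ and $w\in\mathbb R^N$, restrict $E\exp\{w^TG-(b-1)|G|^2/2\}$ to $N\le|G|^2\le N+1$ to obtain
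$$\log\int e^{\sqrt Nw^Tu}du\le\frac{|w|^2}{2b}+\frac N2(b-1-\log b)+\frac{b-1}2+C\log N.$$
Set $b_0=1/\Lambda_0$ and $b_l=b_{l-1}+m_lh_l$, and take $b=b_k$. By (P1), up to the error allowed in (A.7),
$$\frac2N\mathcal F(0,h,0)\le\frac{h_0}{b_0}+\sum_{l=1}^k\frac1{m_l}\log\frac{b_l}{b_{l-1}}+b_k-1-\log b_k.$$
Subtract $\sum_lh_l(1-Q_l)$, using $1-Q_l=\Lambda_l+m_lq_l$, which equals $\Lambda_{l-1}+m_lq_{l-1}$ for $l\ge1$. The terms in $h_0$ cancel. What remains is a constant plus
$$\sum_{l=1}^k(m_l^{-1}-m_{l+1}^{-1})(\log b_l-\Lambda_lb_l).$$
This is largest at $b_l=1/\Lambda_l$, where the whole expression equals
$$\frac{q_0}{\Lambda_0}+\sum_{l=1}^k\frac1{m_l}\log\frac{\Lambda_{l-1}}{\Lambda_l}+\log\Lambda_k=2S(\zeta).$$
This proves (A.7).

Now maximize over $(t,h,x)$ the function
$$\Psi=\mathcal F-\frac N2\sum_lh_l(1-Q_l+\delta)-Nt\{\bar V(\zeta)+\epsilon\}-8s^2\sum_p4^{-p}(x_p-\tfrac32)^2.$$
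Changing $t$ and $x$ moves $\mathcal F$ by $O(N)$. So by (A.7), for large $N$ a maximizer exists, and its $h$ is bounded uniformly in $N$. By (A.5), it has $x_p\in[3/2,7/4]$. Maximality then gives $\Delta_p\le16s^2y^2$, and Step 2 applies.

At the maximizer $\partial_{h_l}\Psi\le0$. By integration by parts, this says
$$E\langle R\,1\{\alpha\wedge\alpha'\ge l\}\rangle\ge Q_l-\delta.$$
By (P1), the event has probability $1-m_l$. Every limiting overlap law $\zeta'$ therefore satisfies the premise of (A.6).

Suppose the maximizer has $t>0$ along a subsequence. Then $\partial_t\Psi\ge0$, that is,
$$\int E\log\langle e^{\psi(G^Tu)}\rangle\,\nu(d\psi)\ge\bar V(\zeta)+\epsilon.$$
By (A.3), this contradicts (A.6). Hence $t=0$ for all large $N$, and (A.7) gives $\max\Psi\le NS(\zeta)+o(N)$. Evaluating $\Psi$ at $t=1$, $h=0$, $x_p\equiv3/2$ bounds the upper limit by $S(\zeta)+\bar V(\zeta)+\epsilon$.

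*Step 4: The lower bound.* Let $a_N(x)$ be $E\log\mathcal Z$ for the perturbed model without a cascade. Let $a_N'(x)$ and $\langle\cdot\rangle$ refer to the same model at intensity $(N-1)\nu$. Then
$$a_N-a_N'=E\log\Big\langle\exp\sum_j\psi^{(j)}(G_j^Tu)\Big\rangle,\tag{A.8}$$
where the sum is over a fresh Poisson process of intensity $\nu$.

Take a fresh Gaussian vector $G$ and restrict the primed model to the equator $G^\perp$. This gives the model in dimension $N-1$, apart from a change in $s$ whose effect is $o(1)$. Let $\varrho(G)$ be the density at zero of $G^Tu$ under $\langle\cdot\rangle$. It equals $c_N/|G|$ times the ratio of the equatorial partition function to the full one, where $c_N\sim\sqrt{N/(2\pi)}$. Hence
$$a_{N-1}-a_N'=E\log\{\sqrt{2\pi}\,\varrho(G)\}+o(1).$$
For $0<\epsilon\le1$, write $G=\sqrt{1-\epsilon}\,G'+\sqrt\epsilon\,G''$ with independent standard Gaussian $G',G''$. Jensen's inequality and Fatou's lemma in $G''$ give
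$$a_{N-1}-a_N'\le E\log\langle e^{\psi_\epsilon(G'^Tu)}\rangle+o(1),\qquad\psi_\epsilon(z)=-\frac{(1-\epsilon)z^2}{2\epsilon}-\frac12\log\epsilon.\tag{A.9}$$
Taking $\epsilon=1$ shows that $a_N-a_{N-1}$ is bounded below, uniformly in $x$.

Let the $x_p$ be independent and uniform on $[1,2]$. By (A.5), $E_x\Delta_p\le Cs^2y^2$ in the primed model. So $\sum_p2^{-p}\Delta_p\le s^2y^{3/2}$ with probability tending to one. One can therefore choose $x=x_N$ in this event with
$$(a_N-a_{N-1})(x_N)\le E_x(a_N-a_{N-1})+o(1).$$
Pass to a subsequence that attains the lower limit of the right side and along which the overlap arrays converge. Let $\zeta'$ be the limiting overlap law. By (A.3), (A.8) and (A.9), for every $K$,
$$\liminf_NE_x(a_N-a_{N-1})\ge\bar V(\zeta')-V(\psi_\epsilon\vee(-K),\zeta').$$

Average the quantile function of $\zeta'$ over a finite partition to obtain $\zeta''\preceq\zeta'$. By (A.4), the last $\zeta'$ may be replaced by $\zeta''$. Let $K\to\infty$. For the quadratic $\psi_\epsilon$, the Gaussian integrals in (3) give
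$$V(\psi_\epsilon,\zeta'')=-S(\zeta''_\epsilon),$$
where $\zeta''_\epsilon\in\mathcal D$ is the image of $\zeta''$ under $q\mapsto(1-\epsilon)q$. The lower limit is thus at least $\mathcal P-|\bar V(\zeta')-\bar V(\zeta''_\epsilon)|$. Refining the partition and letting $\epsilon\to0$ makes this $\mathcal P$. Summing the increments over $N$ and removing the perturbation completes the proof. □

## REFERENCES

Aizenman, M., Sims, R., and Starr, S. L. (2003), "Extended Variational Principle for the Sherrington–Kirkpatrick Spin-Glass Model," *Physical Review B*, 68, 214403.

Balcan, M.-F., and Long, P. M. (2013), "Active and Passive Learning of Linear Separators Under Log-Concave Distributions," in *Proceedings of the 26th Conference on Learning Theory*.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019), "Optimal Errors and Phase Transitions in High-Dimensional Generalized Linear Models," *Proceedings of the National Academy of Sciences*, 116, 5451–5460.

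Chen, H.-B., and Mourrat, J.-C. (2026), "On Hamilton–Jacobi Equations and Perceptron Models," arXiv:2611.20870.

Chen, W.-K., and Sen, A. (2017), "Parisi Formula, Disorder Chaos and Fluctuation for the Ground State Energy in the Spherical Mixed $p$-Spin Models," *Communications in Mathematical Physics*, 350, 129–173.

Crisanti, A., and Sommers, H.-J. (1992), "The Spherical $p$-Spin Interaction Spin Glass Model: The Statics," *Zeitschrift für Physik B*, 87, 341–354.

Fyodorov, Y. V., and Sommers, H.-J. (2007), "Classical Particle in a Box With Random Potential: Exploiting Rotational Symmetry of Replicated Hamiltonian," *Nuclear Physics B*, 764, 128–167.

Gardner, E., and Derrida, B. (1988), "Optimal Storage Properties of Neural Network Models," *Journal of Physics A*, 21, 271–284.

Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B., and Kosorok, M. R. (2022), "Inference for Change-Plane Regression," arXiv:2206.06140.

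Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2021), "Factor-Driven Two-Regime Regression," *The Annals of Statistics*, 49, 1656–1678.

Montanari, A., and Zhou, K. (2024), "Which Exceptional Low-Dimensional Projections of a Gaussian Point Cloud Can Be Found in Polynomial Time?" arXiv:2406.02970.

Mourrat, J.-C. (2021), "Nonconvex Interactions in Mean-Field Spin Glass Models," *Probability and Mathematical Physics*, 2, 281–339.

Mukherjee, D., Banerjee, M., Mukherjee, D., and Ritov, Y. (2020), "Asymptotic Normality of a Linear Threshold Estimator in Fixed Dimension With Near-Optimal Rate," arXiv:2001.06955.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021), "On Robust Learning in the Canonical Change Point Problem Under Heavy Tailed Errors in Finite and Growing Dimensions," arXiv:2105.11591.

Ohnishi, Y., and Li, F. (2026), "Bayesian Change-Plane Regression," arXiv:2604.23851.

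OpenAI (2026), "The Free Energy of the Spherical Random Perceptron," preprint, github.com/openai/math.

Panchenko, D. (2013), *The Sherrington–Kirkpatrick Model*, New York: Springer.

Seo, M. H., and Linton, O. (2007), "A Smoothed Least Squares Estimator for Threshold Regression Models," *Journal of Econometrics*, 141, 704–735.

Sur, P., Chen, Y., and Candès, E. J. (2019), "The Likelihood Ratio Test in High-Dimensional Logistic Regression Is Asymptotically a Rescaled Chi-Square," *Probability Theory and Related Fields*, 175, 487–558.

Talagrand, M. (2006), "Free Energy of the Spherical Mean Field Model," *Probability Theory and Related Fields*, 134, 339–382.

Wei, S., and Kosorok, M. R. (2013), "Latent Supervised Learning," *Journal of the American Statistical Association*, 108, 957–970.
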